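# Heterogeneous-Agent Mirror Learning under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

*Heterogeneous-Agent Mirror Learning* (HAML) gives cooperative multi-agent reinforcement learning two guarantees: monotonic improvement and convergence to Nash equilibrium. Its theory assumes that every agent sees the state, whereas its algorithms are commonly run on private histories. We analyse the same update in Dec-POMDPs, for a class of drift functionals that contains both directions of the KL divergence. Monotonic improvement holds once the drift exceeds a threshold that is independent of the number of agents. For a finite horizon, any observation structure, and almost every perturbation of the reward, we prove that policies and beliefs converge to a *sequential equilibrium*. This holds from every positive initial policy and under every sequence of update orders, without forced exploration or regularisation. If observations are noisy, all limit points are sequential equilibria for every reward. For a discounted infinite horizon, the equilibrium guarantee is false. We construct a finite Dec-POMDP in which, for all these drifts and all small step sizes, the return increases to a limit strictly below the return of every Nash equilibrium.

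## 1. Introduction

In cooperative multi-agent reinforcement learning (MARL), agents are usually trained with a centralised critic and then act on their own observations. Zhong et al. (2024) gave this practice a general theory, building on trust region learning and mirror learning (Kuba et al., 2022a,b). In their HAML template, agents update one after another, each maximising a multi-agent advantage minus a drift penalty. Their Fundamental Theorem states that the joint return improves monotonically, that it converges to a Nash return, and that all limit points are Nash equilibria.

That theorem assumes full observability. Zhong et al. (2024, Section 2.2) adopt the assumption because Dec-POMDPs are NEXP-complete (Bernstein et al., 2002), and they handle partial observability experimentally, for instance with recurrent policies. The hardness of global optimisation, however, does not settle whether learning reaches an equilibrium.

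Two obstacles stand in the way. Firstly, the proof for Markov games rests on the improvement of the value at every state. The value of a private history depends on a belief, which the teammates' updates change, so it need not improve. Secondly, the teammates may gradually stop generating a history. The belief there becomes a ratio of vanishing probabilities, and the joint return carries almost no information about the behaviour there. Yet this behaviour decides whether a deviation is profitable.

We prove the following for history-dependent policies and exact advantages.

- **Monotonic improvement** holds for all sufficiently stiff drifts (Theorem 5).
- **For finite horizons, HAML reaches sequential equilibria.** Agents become optimal even at histories whose probability tends to zero. This holds for every reward if observations are noisy (Theorem 6), and for generic rewards under arbitrary observations (Theorem 7).
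- **For infinite horizons, HAML can miss every Nash equilibrium and every Nash return** (Theorem 8), even if observations are noisy.

The main tool, used for Theorem 7, is a hierarchy of Lyapunov functions with one member for each order of improbability.

## 2. Preliminaries

In this section, we introduce the model and the solution concept, and then state the HAML update for private histories.

### 2.1 Problem Formulation and Notations

**Definition 1.** A Dec-POMDP consists of $n$ agents, finite sets of states, actions and observations, a distribution of the initial state and observations, a kernel $P(s',\boldsymbol o\mid s,\boldsymbol a)$, and a joint reward $r(s,\boldsymbol a)$. It has *noisy observations* if, for every $(s,\boldsymbol a)$, each observation of each agent has positive marginal probability.

A *node* $x$ records all states, observations and joint actions up to a decision time. A *play* is a complete trajectory. We discard those that the kernel makes impossible. A *history* $I$ of an agent is the sequence of its own observations and actions, and we identify it with the set of nodes that produce it. Its time is $h(I)$. A *choice* is a pair $e=(I,a)$, and $\mathcal E$ is the set of all choices of all agents. A joint policy $\boldsymbol\pi$ gives a distribution $\pi(\cdot|I)$ for every history, and it is *positive* if all $\pi(e)>0$. It induces a law $\mathbb P_{\boldsymbol\pi}$ on plays and a return $J(\boldsymbol\pi)$.

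We consider two regimes.

- *Finite horizon.* There are $H$ steps, $\gamma=1$ and $T=H$. The return of a play is an arbitrary function $R$ of it, such as a sum of rewards. We put $Q_{\boldsymbol\pi}(x,\boldsymbol a)=\mathbb E[R\mid x,\boldsymbol a]$ and fix a positive $\Delta\ge\max R-\min R$.
- *Infinite horizon.* Here $\gamma<1$ and $T=1/(1-\gamma)$. The function $Q_{\boldsymbol\pi}$ is the usual discounted value, and $\Delta\ge T(\max r-\min r)$.

### 2.2 Dealing With Unreached Histories

A joint policy is a *Nash equilibrium* (NE) if no agent can raise $J$ by changing only its own policy. A positive policy defines beliefs $\beta(x|I)=\mathbb P_{\boldsymbol\pi}(x|I)$ by Bayes' rule. The next notion also requires optimality at histories of probability zero.

**Definition 2** (Kreps and Wilson, 1982). For a finite horizon, $(\boldsymbol\pi,\beta)$ is a *sequential equilibrium* if:

1. it is a limit of positive joint policies and their Bayes beliefs; and
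2. at every history $I$, with the node drawn from $\beta(\cdot|I)$, the owner of $I$ cannot raise the expected return by changing its policy from $I$ onwards.

The policy of a sequential equilibrium is an NE.

### 2.3 The State of Affairs under Partial Observability

Take the HAML template with nodes in place of states, on-policy sampling, and no neighbourhood constraint. Its objective separates over the histories of the updating agent, which gives the following procedure. A subscript $k$ refers to $\boldsymbol\pi_k$.

> **Algorithm 1: HAML with private histories.** Initialise a positive $\boldsymbol\pi_0$. For $k=0,1,\dots$, choose a permutation $i_{1:n}$. For $m=1,\dots,n$ and every history $I$ of agent $i_m$, compute
> $$q_k(I,a)=\mathbb E\big[Q_k(x,\boldsymbol a^{i_{1:m-1}},a,\boldsymbol a^{i_{m+1:n}})\big],\tag{1}$$
> where $x\sim\beta_k(\cdot|I)$, agents $i_{1:m-1}$ act by $\boldsymbol\pi_{k+1}$, and agents $i_{m+1:n}$ act by $\boldsymbol\pi_k$. Then set
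> $$\pi_{k+1}(\cdot|I)=\arg\max_{p}\ \langle p,q_k(I,\cdot)\rangle-\mathfrak D^{i_m}\big(p,\pi_k(\cdot|I)\big).$$

Under full observability, even the trivial drift $\mathfrak D\equiv0$ gives monotonic improvement. Spreading Example 1 of Zhong et al. (2024) over two time steps shows that this is no longer so.

**Example 1.** Agent 1 picks a bit, and then agent 2 picks a bit without seeing it. The return is $0$ for $(0,0)$, $-1$ for $(1,1)$, and $2$ otherwise. If both pick $0$ with probability $0.7$, then $J=0.75$. With the trivial drift, both switch to $1$ in either update order, and $J$ falls to $-1$.

## 3. Our Results

We first restore monotonic improvement (Section 3.1). We then prove convergence for finite horizons (Section 3.2) and refute it for infinite horizons (Section 3.3).

### 3.1 Stiff Drifts and Monotonic Improvement

**Definition 3.** A drift has *stiffness* $\Lambda>0$ if
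$$\mathfrak D(p,\pi)=\sum_a\pi(a)f\big(p(a)/\pi(a)\big),$$
where $f$ is convex and $C^2$ on $(0,\infty)$, $f(1)=f'(1)=0$, and $uf''(u)\ge\Lambda$ whenever $|f'(u)|\le\Delta$. Different agents may use different $f$.

Examples are $\Lambda\,\mathrm{KL}(p\|\pi)$, which gives the natural policy gradient step, $(\Lambda+\Delta)\,\mathrm{KL}(\pi\|p)$, and $\frac12(\Lambda+\Delta)\chi^2(p\|\pi)$.

Put $\psi(t)=f'(e^t)$ on the interval where $|f'(e^t)|\le\Delta$, and continue $\psi$ affinely outside it. Then $\psi$ is $C^1$ and $\Lambda\le\psi'\le C$ for some constant $C$. We suppress the dependence of $\psi$ on the agent. Define
$$t_k(e)=\log\frac{\pi_{k+1}(e)}{\pi_k(e)},\qquad S_k(I)=\sum_a\big(\pi_{k+1}(a|I)-\pi_k(a|I)\big)\,t_k(I,a).$$
Thus $S_k(I)$ is the symmetrised KL divergence of the step.

**Lemma 4.** *The iterates are positive, $|t_k(e)|\le\Delta/\Lambda$, and there are numbers $v_k(I)$ such that*
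$$\psi\big(t_k(I,a)\big)=q_k(I,a)-v_k(I).\tag{2}$$
*Consequently,*
$$\langle\pi_{k+1}(\cdot|I)-\pi_k(\cdot|I),\,q_k(I,\cdot)\rangle\ge\Lambda S_k(I).\tag{3}$$

**Theorem 5** (Monotonic Improvement). *In both regimes and for every update order,*
$$J(\boldsymbol\pi_{k+1})-J(\boldsymbol\pi_k)\ge(\Lambda-2T\Delta)D_k,\qquad D_k=\sum_I\gamma^{h(I)}\mathbb P_k(I)S_k(I).$$

For proofs see Appendix A. From now on we assume $\Lambda\ge4T\Delta$.

### 3.2 The Fundamental Theorem for Finite Horizons

With noisy observations, no agent can make a teammate's history impossible. Convergence of the law of play is then enough.

**Theorem 6.** *For every finite-horizon Dec-POMDP, every positive $\boldsymbol\pi_0$ and every sequence of orders, $\mathbb P_k$ converges. If observations are noisy, every limit point of $(\boldsymbol\pi_k,\beta_k)$ is a sequential equilibrium.*

For proof see Appendix B. The noise assumption excludes tasks in which agents see each other's actions or exchange exact messages. Our main positive result makes no assumption on observations. For a vector of *bonuses* $b\in\mathbb R^{\mathcal E}$, let $R^b$ be $R$ plus the sum of $b_e$ over the choices made along the play.

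**Theorem 7** (The Fundamental Theorem under Partial Observability). *Fix a finite-horizon Dec-POMDP, a bound $\Delta$, and drifts of stiffness $\Lambda\ge4H\Delta$. For Lebesgue-almost every $b$ with $\max R^b-\min R^b\le\Delta$, the following hold in the game with return $R^b$, for every positive $\boldsymbol\pi_0$ and every sequence of orders.*

1. *The return improves monotonically.*
2. *The policies $\boldsymbol\pi_k$ and the beliefs $\beta_k$ converge at every history.*
3. *Their limit is a sequential equilibrium. In particular, the return converges to a Nash return.*
4. *For every choice, $\frac1k\log\pi_k(e)\to\psi^{-1}(A(e))$, where $A(e)\le0$ is its advantage in the limit.*

For proof see Appendix C. The proof settles choices in decreasing order of probability. Given those already settled, the others form a residual game, which the team enters through improbable events. The probabilities of entry are themselves being learned. We show that this residual system has a Lyapunov function up to vanishing errors, and that its limit settles at least one more choice.

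The theorem applies to any finite-horizon Dec-POMDP after an arbitrarily small perturbation. If $b$ is uniform on $[-\epsilon,\epsilon]^{\mathcal E}$ and $\Delta$ is enlarged by $2nH\epsilon$, convergence is almost sure. In the original game, no agent can then gain more than $2nH\epsilon$ at any history of the limit.

Property 4 also describes how trained agents interpret surprises. For natural policy gradient, $\psi^{-1}(A)=A/\Lambda$. The limiting belief at any history is therefore supported on the nodes that are reached with the least total regret $-\sum_eA(e)$.

### 3.3 Failure for Infinite Horizons

The original theorem concerns a discounted infinite horizon. Since discounting makes remote rewards negligible, one might expect Theorem 6 to extend by truncation. It does not.

**Theorem 8.** *There are a five-agent Dec-POMDP with $\gamma=1/2$ and a single observation, a positive $\boldsymbol\pi_0$, and a constant $\delta>0$ with the following property. Let $f$ be any convex $C^2$ function with $f(1)=f'(1)=0<f''(1)$. Run Algorithm 1 with the drift generated by $f/\eta$. For all sufficiently small $\eta>0$ and every sequence of orders:*

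1. *The return improves monotonically.*
2. *Every NE $\boldsymbol\pi_*$ satisfies $J(\boldsymbol\pi_*)\ge\lim_kJ(\boldsymbol\pi_k)+\delta/4$.*
3. *At every limit point of $(\boldsymbol\pi_k)$, one agent can gain at least $\delta/2$ by deviating.*

For proof see Appendix D. Equilibria exist in this game, because an optimal joint policy exists by compactness. A single observation is noisy in the sense of Definition 1, so Theorem 6 applies to every finite truncation. Only one agent's action matters at each time, so the example also applies to independent natural policy gradient.

In the construction, two agents learn to cooperate at time $h$ only after a number of iterations exponential in $h$. This delay outweighs the discount, and it makes two further agents reverse their actions in unison forever. At every large iteration, the fifth agent has a profitable bet on those two. Each fixed bet loses on average over the iterations, so it learns never to bet.

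The failure depends on partial observability. Suppose that all agents see the state, the initial distribution is positive, and $\boldsymbol\pi_0$ is Markov. The iterates then stay Markov, and $J$ is analytic in finitely many variables. Step 1 of Appendix B, with discounted occupancies in place of $\mathbb P_k(I)$, shows that the policies converge. Equation (2) then excludes a positive advantage in the limit.

## 4. Related Work

For fully observed Markov potential games, Fox et al. (2022) proved convergence of independent natural policy gradient, and Alatur et al. (2024) obtained rates. These analyses assume isolated fixed points and positive visitation of all states. Both assumptions fail for histories, since behaviour at an unreached history is unconstrained. Cen et al. (2022) obtained guarantees independent of the number of agents in regularised, stateless cooperative games. Theorem 5 has this feature too, and its proof follows the usual surrogate argument (Kakade and Langford, 2002).

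For Dec-POMDPs, Nair et al. (2003) reach an NE by alternating exact best responses. Recent learning guarantees concern decoupled dynamics (Jordan and Kamgarpour, 2026) or policies with internal states (Yang and Doan, 2026; Sinha et al., 2026). Anagnostides et al. (2025) compute equilibrium refinements of potential games using explicitly perturbed strategies. To our knowledge, no earlier result proves that an unregularised mirror update converges to a sequential equilibrium under a general observation structure.

It is classical that learning may end in a non-Nash outcome when agents lack information about unreached play (Fudenberg and Levine, 1993). In Theorem 8 the agents know all their advantages exactly. Hendon et al. (1996) relate convergent sequences of extensive-form fictitious play to sequential equilibria, whereas here convergence itself is the main difficulty. Li and Wei (2026) give a counterexample to policy convergence for single-agent mirror descent, a setting in which the values still become optimal.

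Several ingredients of our proofs have classical sources:

- The finite-length argument in Appendix B is that of Łojasiewicz (1965) and Absil et al. (2005).
- The layers in Appendix C resemble the lexicographic beliefs of Blume et al. (1991), and Property 4 is in the spirit of proper equilibrium (Myerson, 1978).
- Solving indifference equations for the payoffs follows Harsanyi (1973) and Govindan and Wilson (2001).
- The level-crossing argument is standard in stochastic approximation (Benaïm, 1999).
- Appendix D uses growing delays, as in Panageas et al. (2023), and the gap between correlated and independent play (von Stengel and Koller, 1997).

## 5. Conclusion

Under partial observability, the two guarantees of HAML separate. Monotonic improvement needs only a sufficiently stiff drift. Convergence to equilibrium holds for finite horizons, in the stronger sense of sequential equilibrium, when observations are noisy or rewards are generic. For infinite horizons it fails, even at the level of returns.

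Our results use exact advantages and tabular policies, and they give no rates. They do not cover the clipping of HAPPO or the hard constraint of HATRPO. We leave open whether the exceptional rewards in Theorem 7 can be dispensed with for the KL drift, and whether random bonuses restore convergence for infinite horizons.

## Appendix A. Proofs of Lemma 4 and Theorem 5

**Proof of Lemma 4.** The function $v\mapsto\sum_a\pi_k(a|I)\exp\psi^{-1}(q_k(I,a)-v)$ is continuous. It is at least $1$ at $v=\min_aq_k(I,a)$ and at most $1$ at $v=\max_aq_k(I,a)$. Choose $v_k(I)$ between these values so that it equals $1$.

Since $|q_k(I,a)-v_k(I)|\le\Delta$, the distribution defined by (2) satisfies the first-order conditions of the concave problem in Algorithm 1. It is the unique maximiser, because $f''>0$ at its probability ratios. The remaining claims follow from $\psi(0)=0$ and $\psi'\ge\Lambda$. ∎

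We will twice use the elementary inequality
$$|u'-u|\le(\sqrt{u'}-\sqrt u)^2+2\sqrt u\,|\sqrt{u'}-\sqrt u|,\qquad u,u'\ge0.\tag{4}$$

**Lemma 9.** *Let $\boldsymbol\pi,\boldsymbol\pi'$ have the same supports. Define $q$ by (1), with these as the old and new policies and with any order. Then*
$$J(\boldsymbol\pi')-J(\boldsymbol\pi)\ge\sum_I\gamma^{h(I)}\mathbb P_{\boldsymbol\pi}(I)\Big[\langle\pi'(\cdot|I)-\pi(\cdot|I),q(I,\cdot)\rangle-2T\Delta\,\mathrm{KL}\big(\pi(\cdot|I)\|\pi'(\cdot|I)\big)\Big].$$

**Proof.** Let $G(x)=\mathbb E_{\boldsymbol a\sim\boldsymbol\pi'}Q_{\boldsymbol\pi}(x,\boldsymbol a)-\mathbb E_{\boldsymbol a\sim\boldsymbol\pi}Q_{\boldsymbol\pi}(x,\boldsymbol a)$. The performance difference identity gives
$$J(\boldsymbol\pi')-J(\boldsymbol\pi)=\sum_h\gamma^h\mathbb E_{\boldsymbol\pi'}G(x_h).$$
If the expectation is instead taken under $\boldsymbol\pi$, then changing the agents' action distributions one at a time gives exactly the inner products in the claim. This is the multi-agent advantage decomposition. It remains to bound the change of measure.

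Let $d(x)$ be the KL divergence from the old to the new joint action distribution at $x$. It is the sum of the agents' divergences. Put $d_h=\mathbb E_{\boldsymbol\pi}d(x_h)$ and $K_h=\sum_{j<h}d_j$. Pinsker's inequality gives $|G(x)|\le\Delta\min\{1,\sqrt{d(x)/2}\}$. By the chain rule for KL divergence,
$$\sum_{x_h}\Big(\sqrt{\mathbb P_{\boldsymbol\pi'}(x_h)}-\sqrt{\mathbb P_{\boldsymbol\pi}(x_h)}\Big)^2\le K_h.$$
Hence (4) and Cauchy–Schwarz give
$$|\mathbb E_{\boldsymbol\pi'}G(x_h)-\mathbb E_{\boldsymbol\pi}G(x_h)|\le\Delta\big(K_h+\sqrt{2K_hd_h}\big)\le\Delta(2K_h+d_h/2).$$
Finally, $\sum_h\gamma^hK_h\le(T-1)\sum_h\gamma^hd_h$. ∎

Theorem 5 follows from Lemma 9 and (3), since each KL divergence is at most $S_k(I)$.

## Appendix B. Proof of Theorem 6

Write $A_k(I,a)=\mathbb E_k[R\mid I,a]-\mathbb E_k[R\mid I]$. In this appendix and the next, $c,C>0$ denote constants independent of $k$.

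**Lemma 10.** *If $\max_eA_k(e)\to0$, every limit point of $(\boldsymbol\pi_k,\beta_k)$ is a sequential equilibrium.*

**Proof.** An agent's own action probabilities cancel in its beliefs. With its teammates fixed, it therefore faces an MDP on its own histories, whose advantage function is $A_k$. By the performance difference identity, any deviation from a history onwards gains at most $H\max_eA_k(e)$. For a fixed deviation, this gain is continuous in the policy and the belief. Pass to the limit. ∎

**Step 1 (the law of play converges).** Regard $J$ as a polynomial in the variables $\sqrt{\pi(e)}$, on a product of spheres. Its gradient along these spheres has coordinates $2\mathbb P_k(I)\sqrt{\pi_k(a|I)}\,A_k(I,a)$.

By Pinsker's inequality, applied to the predecessors in (1),
$$\mathbb P_k(I)\,\big|q_k(I,a)-\mathbb E_k[R\mid I,a]\big|\le C\sqrt{D_k}.$$
By (2) and the boundedness of $t_k$,
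$$\sum_a\pi_k(a|I)\big(q_k(I,a)-v_k(I)\big)^2\le CS_k(I).$$
A variance is at most the second moment about any constant. Together these bounds give $\|\nabla J\|\le C\sqrt{D_k}$ at $\boldsymbol\pi_k$.

We use Łojasiewicz's inequality in the following form. For an analytic function $J$ on a compact analytic manifold and any value $J_\infty$, there are $\theta\in(0,1)$ and $C$ such that $|J-J_\infty|^\theta\le C\|\nabla J\|$ wherever $|J-J_\infty|$ is sufficiently small.

Let $\varepsilon_k=\lim_jJ(\boldsymbol\pi_j)-J(\boldsymbol\pi_k)$. If some $\varepsilon_k=0$, then $D_j=0$ for all $j\ge k$. Otherwise, for large $k$, Theorem 5 gives
$$\sqrt{D_k}\le CD_k\varepsilon_k^{-\theta}\le C(\varepsilon_k-\varepsilon_{k+1})\varepsilon_k^{-\theta}\le C\big(\varepsilon_k^{1-\theta}-\varepsilon_{k+1}^{1-\theta}\big).$$
So $\sum_k\sqrt{D_k}<\infty$. As $\mathrm{KL}(\mathbb P_k\|\mathbb P_{k+1})\le D_k$, the laws $\mathbb P_k$ converge.

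**Step 2 (each agent's MDP converges).** Assume noisy observations. Let $w_k(I)$ be the product of the owner's action probabilities along $I$, and let $w_k(I,a)=w_k(I)\pi_k(a|I)$. Then $\mathbb P_k(I)=w_k(I)m_k(I)$, where $m_k(I)$ is a polynomial in the other agents' weights. Noise ensures that $m_k(I)\ge c$.

All weights converge, by induction on time. If $w_k(I)\to0$, then $w_k(I,a)\to0$. Otherwise $\pi_k(a|I)=\mathbb P_k(I,a)/\mathbb P_k(I)$ converges by Step 1.

The transition probabilities and terminal rewards of an agent's MDP are polynomials in the other agents' weights, divided by some $m_k(I)$. They therefore converge. Moreover,
$$\big|q_k(I,a)-\mathbb E_k[R\mid I,a]\big|\le C\sum_{I'}w_k(I')\sqrt{S_k(I')}\le C\sqrt{D_k}\to0.$$

**Step 3 (optimality).** Let $Q^*,V^*$ be the optimal values of the limiting MDP. We show that $\mathbb E_k[R\mid I]\to V^*(I)$ by backward induction on time. Given the claim at later times, $q_k(I,a)\to Q^*(I,a)$. By (2), the log-odds of a suboptimal action against an optimal one eventually fall by a fixed amount at every iteration. Its probability therefore vanishes, which proves the claim at $I$. Thus $\max_eA_k(e)\to0$, and Lemma 10 applies. ∎

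## Appendix C. Proof of Theorem 7

Property 1 is Theorem 5. For the rest, write $R$ for $R^b$ and fix a run of Algorithm 1.

### Step 1 (profiles)

Given $F\subseteq\mathcal E$, call a history *settled* if at least one of its choices is in $F$. Call a node or a play *clean* if every choice made along it is in $F$.

A *profile* consists of $F$, a vector $\omega\in\mathbb R^m$ whose entries are linearly independent over $\mathbb Q$, and pairs $(\nu_e,\kappa_e)\in\mathbb Z^m\times\mathbb R$ for $e\in F$. We require that every settled history lie on a clean play. The run *follows* the profile if there are $\lambda_k\in\mathbb R^m$ with $\lambda_{k+1}-\lambda_k\to\omega$ such that:

- **(F1)** $\log\pi_k(e)=\langle\nu_e,\lambda_k\rangle+\kappa_e+o(1)$ for every $e\in F$;
- **(F2)** $\mathbb P_k(\text{the play is clean}\mid I)\to1$ for every settled $I$.

Every run follows the empty profile, with $F=\emptyset$ and $m=0$. We will enlarge $F$ until it equals $\mathcal E$.

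Suppose that the run follows a profile. Call a positive sequence *regular* if its logarithm is $\langle\nu,\lambda_k\rangle+\kappa+o(1)$ for some $(\nu,\kappa)\in\mathbb Z^m\times\mathbb R$. The increments of its logarithm then tend to its *growth rate* $\langle\nu,\omega\rangle$. Distinct vectors $\nu$ have distinct growth rates. Hence products, quotients and finite sums of regular sequences are regular, and bounded regular sequences converge.

For a settled $I$, conditions (F1) and (F2) now imply that:

- $\mathbb P_k(I)$ is regular, with some growth rate $g_I$;
- $\mathbb P_k(\cdot\mid I)$ converges to a law $L_I$ on clean plays;
- $\pi_k(\cdot|I)$ converges to a distribution $\bar\pi(\cdot|I)$ supported on $F$.

All these objects can be computed from the profile alone.

The nodes of $I$ charged by $L_I$ lie only in settled histories, where $\pi_{k+1}-\pi_k\to0$. Therefore, for every action $a$ at a settled $I$,
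$$q_k(I,a)=\mathbb E_k[R\mid I,a]+o(1).\tag{5}$$
If $\bar\pi(a|I)>0$, then $t_k(I,a)\to0$. Averaging (2) over these actions gives
$$v_k(I)\to v_I:=\mathbb E_{L_I}R.\tag{6}$$
The number $v_I$ depends on $b$ only through its restriction $b_F$.

### Step 2 (the residual game)

Assume $F\ne\mathcal E$. There are two kinds of *entrances* to unclean play.

- A *slip* is a choice $e=(I,a)\notin F$ at a settled history. Let $E_e$ be the event that it is made.
- Let $E_0$ be the event that play reaches a clean node lying in some unsettled history. A play contains at most one such node. We omit this entrance if no such node exists.

By considering the first choice outside $F$, we see that the union of these events is the set of unclean plays. Write $w_j(k)=\mathbb P_k(E_j)$, and let $W_k$ be the sum of $w_e(k)$ over the slips. The sequence $w_0$ is regular, with some growth rate $g_0$. The conditional law of its entrance node converges, and the limit is determined by the profile.

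Let $y$ denote a policy on the unsettled histories, and let $y_k$ be the restriction of $\boldsymbol\pi_k$. Define a law $P^j_y$ on plays as follows. For $j=0$, draw the entrance node from its limiting law. For a slip $j=(I,a)$, draw the node of $I$ from $L_I$ and make its owner play $a$. All other actions from that node onwards follow $\bar\pi$ at settled histories and $y$ at unsettled ones. Put $u_j(y)=\mathbb E_{P^j_y}R$.

We have $\mathbb P_k(\cdot\mid E_j)-P^j_{y_k}\to0$. Also, $P^j_y(E_{j'})=0$ for $j'\ne j$: the prefix is clean, $\bar\pi$ never slips, and all later nodes are unclean. It follows that
$$\mathbb P_k|_{\text{unclean plays}}=\sum_jw_j(k)P^j_{y_k}+o\Big(\sum_jw_j(k)\Big).\tag{7}$$

For a slip $e=(I,a)$, define
$$g_e(k)=\log\frac{w_e(k+1)}{w_e(k)},\qquad B_e(g)=v_I+\psi(g-g_I).$$
The sequence $g_e(k)=t_k(e)+g_I+o(1)$ is bounded. Equations (2), (5) and (6) give
$$u_e(y_k)=B_e(g_e(k))+o(1).\tag{8}$$
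Thus $B_e(g)$ is the value that the slip must have in order to grow at rate $g$.

### Step 3 (a Lyapunov function)

We use two normalisations.

- In **mode A**, put $Z_k=W_k$ and $p_0=0$. A sequence of iterations tending to infinity is *admissible* if $w_0/W\to0$ along it.
- In **mode B**, put $Z_k=w_0(k)$ and $p_0=1$. Such a sequence is *admissible* if $W/w_0$ is bounded along it.

In both modes, put $p_e(k)=w_e(k)/Z_k$ for each slip. Define
$$\mu(p,y)=\sum_jp_jP^j_y,\qquad\mu_k=\mu(p(k),y_k),$$
$$N(g,\mu)=\int R\,d\mu-\sum_{\text{slips }e}\mu(e)B_e(g).$$
Here $\mu(e)$ is the mass of the plays that use $e$, so $\mu(e)=p_e$ for a slip.

In mode A, $\mu$ is a probability measure, and $N(\cdot,\mu)$ has slope in $[-C,-\Lambda]$. Let $g(\mu)$ be its unique zero, and put $\Phi(\mu)=g(\mu)$. In mode B, put $g(\mu)=g_0$ and $\Phi(\mu)=N(g_0,\mu)$. Both functions are continuous in $\mu$.

Call $\mu=\mu(p,y)$ a *rest point* of the mode if:

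- **(R1)** $\mathbb E_\mu[R\mid e]=B_e(g(\mu))$ for every slip with $\mu(e)>0$;
- **(R2)** at every unsettled $I$, the value $\mathbb E_\mu[R\mid I,a]$ is the same for all $a$ with $\mu(I,a)>0$.

**Lemma 11.** *In either mode there are numbers $D^*_k\ge0$ such that, along every admissible sequence,*
$$\Phi(\mu_{k+1})-\Phi(\mu_k)\ge cD^*_k-o(1).\tag{9}$$
*If also $D^*_k\to0$ along the sequence, then $\mu_{k+1}-\mu_k\to0$, $\log(Z_{k+1}/Z_k)-g(\mu_k)\to0$, and every limit point of $\mu_k$ along it is a rest point.*

**Proof.** Abbreviate $p=p(k)$, $g=g(\mu_k)$, $y=y_k$ and $y'=y_{k+1}$. Let $\hat p_e=p_e\exp(g_e(k)-g)$, $\hat p_0=p_0$ and $\hat\mu=\mu(\hat p,y')$. Define
$$D'=\sum_{\text{slips }e}(\hat p_e-p_e)\log\frac{\hat p_e}{p_e},\qquad D''=\sum_{I\text{ unsettled}}\mu_k(I)S_k(I),\qquad D_k^*=D'+D''.$$
The difference $N(g,\hat\mu)-N(g,\mu_k)$ equals
$$\sum_e(\hat p_e-p_e)\big(u_e(y)-B_e(g)\big)+\sum_jp_j\big(u_j(y')-u_j(y)\big)+\sum_e(\hat p_e-p_e)\big(u_e(y')-u_e(y)\big).$$

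By (8) and $B_e'\ge\Lambda$, the first sum is at least $\Lambda D'-o(1)$.

For the second sum, apply Lemma 9 from each entrance node, treating the settled histories as chance moves. By (7), $\mathbb P_k(x)/Z_k=\mu_k(x)+o(1)$ for every node $x$ in an unsettled history. Replacing $\bar\pi$ by $\pi_k$ or $\pi_{k+1}$ changes continuation values by $o(1)$. The inner products in Lemma 9 therefore add up to
$$\sum_{I\text{ unsettled}}\frac{\mathbb P_k(I)}{Z_k}\langle y'(\cdot|I)-y(\cdot|I),q_k(I,\cdot)\rangle+o(1).$$
By (3), the second sum is at least $(\Lambda-2H\Delta)D''-o(1)$.

For the third sum, let $K_j=\mathrm{KL}(P^j_y\|P^j_{y'})$. Then $\sum_jp_jK_j\le D''$ and $|u_e(y')-u_e(y)|\le\Delta\min\{1,\sqrt{K_e/2}\}$. Also $\sum_e(\sqrt{\hat p_e}-\sqrt{p_e})^2\le D'/4$. By (4), the absolute value of the third sum is at most
$$\Delta\big(D'/4+\sqrt{D'D''/2}\big)\le\Delta D_k^*.$$
Since $\Lambda\ge4H\Delta$, we obtain $N(g,\hat\mu)-N(g,\mu_k)\ge\Delta D_k^*-o(1)$.

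In mode B, $\hat\mu=\mu_{k+1}+o(1)$, which gives (9). In mode A,
$$\hat\mu=\exp(-g)\,(Z_{k+1}/Z_k)\,\mu_{k+1},$$
and the scalar factor is bounded away from zero and infinity. Since $N(g,\mu_k)=0$, the bounds on the slope of $N(\cdot,\mu_{k+1})$ give (9).

Suppose now that $D_k^*\to0$. Then $\hat\mu-\mu_k\to0$. In mode A, comparing total masses shows that the scalar factor tends to $1$. This proves the first two limits.

Let $\mu$ be a limit point. If $\mu(e)>0$ for a slip, then $D'\to0$ forces $g_e(k)-g\to0$, and (8) gives (R1). If $\mu(I,a)>0$ at an unsettled $I$, then $D''\to0$ forces $t_k(I,a)\to0$, so $q_k(I,a)-v_k(I)\to0$. At nodes charged by $\mu$, all policy changes vanish. Hence $q_k(I,a)\to\mathbb E_\mu[R\mid I,a]$, which gives (R2). ∎

### Step 4 (generic bonuses)

This step concerns only profiles and bonuses, and does not involve a run. Fix a profile, $b_F$, a mode, and a possible support $G=\{e\notin F:\mu(e)>0\}$. Note that $G\neq\emptyset$. Consider the following parameters:

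- for each unsettled $I$ that has a choice in $G$, a positive distribution on those choices and one real number $z_I$;
- for the slips in $G$, positive weights $p_e$, which in mode A sum to one;
- in mode A, one further real number $g$. In mode B, set $g=g_0$.

These range over an open subset of an affine space of dimension $|G|$, and they determine $\mu$.

For $e\in G$, the value $\mathbb E_\mu[R\mid e]$ is affine in $b_G$. The coefficient of $b_e$ is $1$. Consider the other choices in $G$ made at the same time or earlier. If $e$ is a slip, they contribute nothing. If $e=(I,a)$ with $I$ unsettled, their contribution does not depend on $a$, so it can be absorbed into $z_I$. Conditions (R1) and (R2) therefore take the form
$$b_e+\sum_{e'\in G\text{ later than }e}\mu(e'\mid e)\,b_{e'}+\phi_e(\mu)=\begin{cases}B_e(g),&e\text{ a slip},\\ z_I,&e=(I,a),\ I\text{ unsettled},\end{cases}$$
where $\phi_e$ is smooth and independent of $b_G$. Solving backwards in time expresses $b_G$ as a $C^1$ function $\Psi$ of the $|G|$ parameters.

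By Sard's theorem for $C^1$ maps between spaces of equal dimension, almost every $b_G$ is a regular value of $\Psi$. Such a value has a discrete, hence countable, preimage. In mode A, the parameters with $g$ in the rational span of the entries of $\omega$ form a null set, and so does their image.

Call $b$ *generic for the profile* if it avoids these exceptional values for both modes and all $G$. For fixed $b_F$, this holds for almost every $b_{\mathcal E\setminus F}$. It implies:

- **(G1)** each mode has countably many rest points;
- **(G2)** at no rest point of mode A does $g(\mu)$ lie in the rational span of the entries of $\omega$.

A rest point $\mu$ with support $G$ defines a *successor* profile on $F\cup G$. In mode A, append $g(\mu)$ to $\omega$, provided that independence is preserved, and regard $\log Z_k$ as the new coordinate of $\lambda_k$. In mode B, keep $\omega$. Give each new choice $e=(I,a)$ the pair $(\nu,\kappa)$ of the formal regular sequence
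$$\frac{Z_k\,\mu(e)}{\mathbb P_k(I)}\quad\text{if $e$ is a slip},\qquad\frac{\mu(e)}{\mu(I)}\quad\text{otherwise}.\tag{10}$$
These pairs depend only on the old profile and $\mu$. Every newly settled history lies on a play charged by $\mu$, and that play is clean for $F\cup G$. So the successor is a profile.

Call a profile *reachable* if it arises from the empty profile by repeatedly taking successors. Whether a profile on $F$ is reachable depends only on $b_F$.

We claim that for almost every $b$ there are countably many reachable profiles, and $b$ is generic for all of them. Use induction on $|F|$. By (G1) for smaller sets, almost every $b_F$ admits countably many reachable profiles on $F$. For each such $b_F$, almost every completion $b_{\mathcal E\setminus F}$ is generic for all of them. Fubini's theorem completes the induction. It applies because all constructions above are Borel in the parameters, so the exceptional set is a projection of a Borel set and hence Lebesgue measurable.

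Fix such a $b$, and suppose that the run follows a reachable profile with $F\ne\mathcal E$.

### Step 5 (one mode prevails)

We claim that the whole sequence of iterations is admissible in one of the modes. This is immediate if only one kind of entrance exists. Otherwise, let $\ell_k=\log(W_k/w_0(k))$. We must show that $\ell_k$ either tends to $+\infty$ or is bounded above.

Suppose that neither holds. The increments of $\ell_k$ are bounded. By taking the peaks of ever higher excursions, we find $k_j\to\infty$ such that $\ell_{k_j}\to\infty$ and $\ell_{k_j}\ge\ell_k$ whenever $|k-k_j|\le j$.

For every fixed $i\in\mathbb Z$, the sequence $(k_j+i)_j$ is admissible in mode A. By a diagonal argument, we may assume that $\Phi(\mu_k)$, $D^*_k$ and $\log(W_{k+1}/W_k)$ converge along each of these sequences. Denote the limits by $\bar\Phi_i$, $\bar D_i$ and $\bar g_i$.

By (9), $\bar\Phi_{i+1}-\bar\Phi_i\ge c\bar D_i$. The sequence $\bar\Phi_i$ is bounded, so it has limits $\Phi_-\le\Phi_+$ as $i\to\mp\infty$, respectively, and $\bar D_i\to0$ at both ends. Apply the second part of Lemma 11 to the iterations $k_{j(i)}+i$, with $j(i)$ sufficiently large. This shows that $\Phi_\pm$ are values of $g$ at rest points of mode A, and that $\bar g_i\to\Phi_\pm$ as $i\to\pm\infty$.

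The peak property gives, for every $M\ge1$,
$$\sum_{i=0}^{M-1}(\bar g_i-g_0)\le0\le\sum_{i=-M}^{-1}(\bar g_i-g_0).$$
Hence $\Phi_+\le g_0\le\Phi_-$, and all three numbers are equal. But $g_0$ is an integer combination of the entries of $\omega$. This contradicts (G2).

### Step 6 (enlarging the profile)

Work in the prevailing mode. We first show that the bounded sequence $\Phi(\mu_k)$ converges. If it did not, (G1) would give a number $\varphi$, strictly between its lower and upper limits, that is not the value of any rest point.

There would be infinitely many $k$ with $\Phi(\mu_k)\ge\varphi>\Phi(\mu_{k+1})$. Along these iterations, (9) forces $D_k^*\to0$ and $\Phi(\mu_k)\to\varphi$. Lemma 11 would then give a rest point of value $\varphi$, a contradiction.

So $\Phi(\mu_k)$ converges, and (9) gives $D_k^*\to0$. The bounded sequence $\mu_k$ has vanishing increments, so its limit set is connected. This set consists of rest points, so it is countable. It is therefore a single point $\mu$.

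The run follows the successor defined by $\mu$. In mode A, the increments of $\log Z_k$ tend to $g(\mu)$, and (G2) preserves independence. For each new choice, the ratio of $\pi_k(e)$ to (10) tends to $1$, which is (F1). For a newly settled $I$, equation (7) gives $\mathbb P_k(I)/Z_k\to\mu(I)>0$. The probability of making any choice outside $F\cup G$ is $o(Z_k)$. This gives (F2), which also persists at previously settled histories.

### Step 7 (sequential equilibrium)

After at most $|\mathcal E|$ enlargements, $F=\mathcal E$. All action probabilities and beliefs are then bounded regular sequences, so they converge. This is Property 2.

Each $t_k(e)$ converges to the growth rate $t(e)$ of $\pi_k(e)$, and $t(e)\le0$ because $\pi_k(e)\le1$. By (2), (5) and (6), $A_k(e)\to\psi(t(e))\le0$. This proves Property 4, and Lemma 10 gives Property 3. ∎

## Appendix D. Proof of Theorem 8

### Step 1 (the game)

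Put $\delta=10^{-5}$ and $\alpha=\delta/2$. The agents observe nothing, but remember their own actions. Only the following actions have any effect.

- At times $0$ and $1$, agents 1 and 2 respectively choose signs $c_1,c_2\in\{-1,1\}$. The rewards are zero.
- At time $2$, agent 3 either passes, for reward $1-3\delta$, or makes one of three bets. Their rewards are $\mathbf 1\{c_1=1\}$, $\mathbf 1\{c_1=-1\}$ and $\delta^{-1}\mathbf 1\{c_1\ne c_2\}$.
- At time $h+2$, for $h\ge1$, a bit $\xi_h$ is chosen, by agent 4 for odd $h$ and by agent 5 for even $h$. With $\xi_0=1$, the reward is
$$\alpha\Big[\xi_h(\xi_{h-1}-0.95)+\tfrac1{400}(-1)^h(c_1+c_2)(1-\xi_h)\Big].$$

The state stores the phase, the two signs, the last bit and the parity of $h$. It therefore takes finitely many values.

Under any joint policy, $c_1$ and $c_2$ are independent. If neither value of $c_1$ has probability at least $1-\delta$, then $\mathbb P(c_1\ne c_2)\ge\delta$. So agent 3 always has a bet worth at least $1-\delta$, and its action affects no other reward. The discounted rewards after time $2$ total at most $\alpha/4$ in absolute value. Every NE thus satisfies
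$$J(\boldsymbol\pi_*)\ge(1-\delta-\alpha)/4.$$

We will show that the probability of betting tends to zero. Then $\lim_kJ(\boldsymbol\pi_k)\le(1-3\delta+\alpha)/4$, which gives Property 2. At any limit point, agent 3 gains at least $2\delta/4$ by betting, which gives Property 3.

The initial policy ignores past actions. The signs are uniform, and the log-odds of each $\xi_h=1$ lie in $[-1001,-1000]$. The initial odds of betting are a small constant, chosen in Step 4. (Duplicating the actions $0$ and *pass* makes this the uniform policy, without changing the dynamics.)

By induction, all iterates ignore past actions. Indeed, the advantage of $\xi_h$ involves only $\xi_{h-1},\xi_{h+1},c_1,c_2$, which other agents choose. The update order is irrelevant, because only one action matters at each time.

Rescale so that $f''(1)=1$. For small $\eta$, the drift has stiffness at least $1/(2\eta)$, so Theorem 5 gives Property 1. By (2) and the mean value theorem, the log-odds between two actions change in one iteration by
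$$\eta(1+\epsilon)\cdot(\text{the difference of their $q$-values}),\qquad|\epsilon|\le\delta^2,\tag{11}$$
once $\eta$ is small enough.

Measure learning time by $t=\alpha\eta k$, where $\alpha\eta\le1$. Below, slopes are difference quotients and integrals are left Riemann sums on this grid. Constants $C$ do not depend on $f$, $\eta$, or the initial odds of betting.

### Step 2 (the bits switch at geometrically spaced times)

Let $p_h(t)$ be the probability that $\xi_h=1$, and let $\theta_h(t)$ be its log-odds. Put $p_0=1$. By (11), whatever the signs do, the slope of $\theta_h$ is
$$p_{h-1}+\tfrac12p_{h+1}-0.95+\zeta,\qquad|\zeta|\le0.01.\tag{12}$$
In particular, it lies in $[-1,1]$.

Let $\tau_h$ be the first time that $\theta_h>-5$, and let $\sigma_h$ be the first time that $\theta_h\ge5$. Put $\tau_0=\sigma_0=0$. Note that $p_h<0.01$ when $\theta_h\le-5$, and $p_h>0.99$ when $\theta_h\ge5$.

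By induction on time, before $\tau_h$ every $\theta_j$ with $j>h$ has slope at most $-0.9$. Hence $\theta_h$ has slope at most $0.065$ before $\tau_h$. It follows that
$$\tau_1\ge\frac{995}{0.065}>15000,\qquad\tau_{h+1}\ge\tau_h+\frac{995+0.9\tau_h}{0.065}\ge14\tau_h.$$

Next, we show by induction on $h$ that $\sigma_{h-1}\le\tau_h$ and that $\theta_h$ has slope at least $0.03$ from $\sigma_{h-1}$ onwards. For $h=1$ this follows from (12). Given the claim for $h$, we have $\sigma_h\le\tau_h+335\le\tau_{h+1}$, and $p_h>0.99$ from $\sigma_h$ onwards. Equation (12) then gives the claim for $h+1$.

Consequently $\tau_1\le34000$. Since $\theta_{h+1}(\sigma_h)\ge-1001-\sigma_h$, we also have $\tau_{h+1}\le\sigma_h+(996+\sigma_h)/0.03+1$. Thus
$$14\tau_h\le\tau_{h+1}\le40\tau_h\qquad(h\ge1).\tag{13}$$

The switches are uniformly sharp:
$$\int_0^\infty\big|p_h(t)-\mathbf 1\{t\ge\tau_h\}\big|\,dt\le C.\tag{14}$$
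Indeed, the integrand is at most $e^{-0.9t}$ before $\tau_{h-1}$. The interval $[\tau_{h-1},\sigma_{h-1}]$ has length at most $335$. After $\sigma_{h-1}$, the integrand is at most $e^{5-0.03|t-\tau_h|}$.

### Step 3 (the signs oscillate together)

Let $z(t)$ be the probability of betting. In this step, we work up to any time $t$ for which
$$\int_0^tz\le1.\tag{15}$$

Let $\phi_j$ be the log-odds of $c_j=1$, for $j=1,2$. By (11), its slope is
$$(1+\epsilon)\,2^{j-3}\Big[\frac1{200}\sum_{h\ge1}(-\tfrac12)^h(1-p_h)+\chi\Big],\qquad|\chi|\le\frac z{\alpha\delta}.$$
Let $U(0)=0$, and give $U$ the slope $(-\frac12)^m$ on $[\tau_{m-1},\tau_m)$. Put $a_j=2^{j-3}/300$ and $u_m=2^{-m}\tau_m$. By (13), $u_{m+1}\ge7u_m$, so the total variation of $U$ on $[0,\tau_m]$ is at most $7u_m/6$.

Using (14), (15) and $\sum_{h\ge m}(-\frac12)^h=\frac23(-\frac12)^m$, we obtain
$$|\phi_j/a_j-U|\le\tfrac76\delta^2u_m+C\quad\text{on }[\tau_{m-1},\tau_m].$$
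Hence there is a constant $m_0$ with the following property. For $m\ge m_0$, wherever $|U|>3\delta^2u_m$ on this interval, each of agents 1 and 2 plays $\operatorname{sign}U$ with probability at least $1-\delta^2$. The remaining times form an interval of length at most $6\delta^2\tau_m$.

By (13), these exceptional intervals occupy at most $270\delta^2t+C$ of $[0,t]$. The expected reward of the third bet therefore has integral at most $272\delta t+C$.

On $[\tau_m/2,\tau_m]$, we have
$$(-1)^mU\ge u_m\Big(\frac12-\frac1{14}-\sum_{i\ge1}7^{-i}\Big)>\frac{u_m}4.$$
Suppose that $\tau_m\le t<\tau_{m+1}$ and $m>m_0$. Then $[0,t]$ contains these stretches for both $m-1$ and $m$, and each has length at least $t/3200$. Each of the first two bets pays at most $\delta^2$ in expectation on one of them.

Thus the expected reward $\bar r$ of each of the three bets satisfies
$$\int_0^t\bar r\le(1-5\delta)t+C.\tag{16}$$

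### Step 4 (agent 3 stops betting)

By (11) and (16), the log-odds of any bet against passing have increased by time $t$ by at most
$$\frac1\alpha\Big[(1+\delta^2)\big((1-5\delta)t+C\big)-(1-\delta^2)(1-3\delta)t\Big]\le\frac{2C-\delta t}\alpha.$$
If the initial odds of betting are $z_*$, this gives $z(t)\le z_*\exp(2C/\alpha-2t)$ for as long as (15) holds.

Choose $z_*>0$ so that the left Riemann sum of this bound over $[0,\infty)$ is at most $1$ for every grid size up to $1$. Then (15) holds at all times, by induction on the iterations. Hence $z(t)\to0$, as required. ∎

## References

- P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 2005.
- P. Alatur, A. Barakat, and N. He. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075, 2024.
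- I. Anagnostides et al. The complexity of equilibrium refinements in potential games. Preprint, 2025.
- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- D. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 2002.
- L. Blume, A. Brandenburger, and E. Dekel. Lexicographic probabilities and equilibrium refinements. *Econometrica*, 1991.
- S. Cen, F. Chen, and Y. Chi. Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization. arXiv:2204.05466, 2022.
- R. Fox, S. McAleer, W. Overman, and I. Panageas. Independent natural policy gradient always converges in Markov potential games. *AISTATS*, 2022.
- D. Fudenberg and D. Levine. Self-confirming equilibrium. *Econometrica*, 1993.
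- S. Govindan and R. Wilson. Direct proofs of generic finiteness of Nash equilibrium outcomes. *Econometrica*, 2001.
- J. Harsanyi. Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory*, 1973.
- E. Hendon, H. Jacobsen, and B. Sloth. Fictitious play in extensive form games. *Games and Economic Behavior*, 1996.
- P. Jordan and M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- D. Kreps and R. Wilson. Sequential equilibria. *Econometrica*, 1982.
- J. G. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*, 2022a.
- J. G. Kuba, C. Schroeder de Witt, and J. Foerster. Mirror learning: A unifying framework of policy optimisation. *ICML*, 2022b.
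- W. Li and K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.
- S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.
- R. Myerson. Refinements of the Nash equilibrium concept. *International Journal of Game Theory*, 1978.
- R. Nair, M. Tambe, M. Yokoo, D. Pynadath, and S. Marsella. Taming decentralized POMDPs: Towards efficient policy computation for multiagent settings. *IJCAI*, 2003.
- I. Panageas, N. Patris, S. Skoulakis, and V. Cevher. Exponential lower bounds for fictitious play in potential games. *NeurIPS*, 2023.
- A. Sinha, M. Geist, and A. Mahajan. Risk-seeking conservative policy iteration with agent-state based policies for Dec-POMDPs with guaranteed convergence. arXiv:2604.09495, 2026.
- B. von Stengel and D. Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 1997.
- W. Yang and T. T. Doan. Internal state-based policy gradient methods for partially observable Markov potential games. arXiv:2604.00433, 2026.
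- Y. Zhong, J. G. Kuba, X. Feng, S. Hu, J. Ji, and Y. Yang. Heterogeneous-agent reinforcement learning. *Journal of Machine Learning Research*, 25, 2024.
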